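# Optimal Regret Rate of a Set-Membership Policy for Switched Linear Systems with Sharp-Edged Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imagine a fully observed linear system whose only control is the choice of which of $q$ unknown matrices acts next. Possibly no matrix, and no product of them, is stable. How much is lost relative to the best switching feedback designed with the matrices in hand? We assume known bounds on the matrix norms and on the time needed to contract the state, and a quadratic cost with a known bounded Lipschitz term. The i.i.d. zero-mean noise has a known density that is positive and Lipschitz on a compact convex support. We give a set-membership policy that keeps the state bounded for every disturbance sequence and has expected regret $e^{O(q)}+O(q\log T)$ over $T$ steps. In dimension at least three, both terms are unavoidable in the worst case. If the optimal steady state is unique and uses every mode, the regret of the same policy stays bounded as $T\to\infty$. We make no claim of computational efficiency.

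## I. Introduction

In many plants the only actuator is a switch. Hespanhol and Aswani [1] asked how to operate this switch when the linear dynamics behind each position are unknown and the process noise is bounded. They proposed set-membership estimation together with a greedy bandit policy. That policy is meant for systems with exactly one stable mode, and its goal is to settle on this mode.

Switching can do much more than select a stable mode. Take the planar rotation by $\pi/4$ and the matrix $\mathrm{diag}(1/2,2)$. Every product of the two has determinant one, yet state-dependent switching drives every initial state to zero [2], [3]. Even when a stable mode exists, staying in it need not be optimal. The natural benchmark is therefore the best switching feedback for the true matrices. Here we determine the price of not knowing them.

### A. Learning-Based Switching Control

With known matrices and no noise, stabilization by switching is studied in [3], [4]. With unknown dynamics, supervisory methods find or compete with the best single member of a pool that contains a stabilizing controller [5], [6]. Regret bounds for jump and switched LQR concern a continuous input acting along a given or random mode sequence [7], [8]. Ho et al. [9] keep a model consistent with the data and obtain state and mistake bounds, provided a robust controller is supplied for each model.

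Regret against the optimal feedback is usually of order $\sqrt T$. This is the minimax rate for LQR with Gaussian noise [10], [11]. It is also the rate obtained in [12] for linearly parameterized nonlinear systems, which include switched systems, with Gaussian noise and episodic resets. Without resets, reinforcement learning bounds typically involve the diameter of the decision process or the span of its bias function [13], [14].

Noise whose density jumps at the edge of its support is more informative. For bounded, persistently excited trajectories and polytopic supports, the membership set shrinks at rate $1/T$ up to logarithms [15], [16], and this order is optimal [17]. Closest to us in method are Xu and Li [18], who apply optimism to membership sets in linear contextual bandits. In a bandit, however, actions do not move a state, so neither instability nor long-term consequences arise.

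### B. Contributions

Under the assumptions in the abstract, stated precisely in Sect. III, we prove the following.

1. Our policy needs no initial stabilizing controller and keeps the state bounded for every disturbance sequence (Theorem 1).
2. Its expected regret against the optimal model-aware policy is $e^{O(q)}+O(q\log T)$ (Theorem 2). No stable mode, excitation, mixing or gap condition is needed. For each fixed system, the prior bounds can be dropped at the price of an arbitrarily slowly growing factor (Corollary 1).
3. Its regret is bounded in $T$ if the optimal steady states overlap and use every mode (Theorem 3).
4. For $d\ge3$, a suitable cost and large $T$, every policy has worst-case regret of order at least $e^{\Omega(q)}+q\log T$ (Theorem 4).

To our knowledge, these are the first logarithmic and finite regret bounds against optimal state-dependent switching.

The main obstacle is that bounded noise, which speeds up learning, also destroys irreducibility. Feedback can confine the state to a region far from the origin, so a uniform span bound is not evident. We derive one from stabilizability alone, by rescaling trajectories (Proposition 1). We then show that all optimal switching laws are uniformly robust (Proposition 2).

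Several tools are borrowed: optimism and its regret decomposition [10], [13], its pairing with membership sets [18], keeping a model until the data refute it [9], [19], volume potentials [20], and the vanishing discount method [21]. Our lower bound adapts the use of curved action sets in linear bandits [22]. We use no consistency statement from [1] or elsewhere.

### C. Outline

Notation and assumptions are in Sects. II and III. Sect. IV constructs the policy and proves the upper bounds, and Sect. V proves the lower bound.

## II. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\mathbb B(R)$ for the closed ball of radius $R$ about the origin, and $a\wedge b=\min(a,b)$. For a tuple $A=(A_1,\dots,A_q)$ of $d\times d$ matrices, $\|A\|=\max_p\|A_p\|$. A *word* is a finite sequence of modes. Total variation distance takes values in $[0,1]$.

The $\sigma$-algebra $\mathcal F_t$ contains the history up to the state $X_t$ and the mode $\alpha_t$. For a function $h$ we set $\bar h(y)=\mathbb E\,h(y+w)$, where $w$ is one noise vector.

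The symbols $C,c$ denote positive constants that may change from line to line. Except where stated, they depend only on the quantities $d,L,m,f$ introduced below. In particular, they do not depend on $q$, the horizon, the cost or the true matrices.

## III. Problem Setup

The state evolves as
$$X_{t+1}=A_{\alpha_t}X_t+w_t,\qquad \alpha_t\in\{1,\dots,q\},\tag{1}$$
from a fixed $X_0\in\mathbb R^d$. A policy chooses $\alpha_t$ after seeing $X_0,\dots,X_t$, possibly at random.

*Noise.* The $w_t$ are i.i.d. with mean zero and known density $f$. This density is positive and Lipschitz on a compact convex set $\mathbf W$ with nonempty interior, and is zero elsewhere. The uniform noise used in the experiments of [1] qualifies. Fix $r,R_w>0$ with $\mathbb B(r)\subseteq\mathbf W\subseteq\mathbb B(R_w)$.

*Dynamics.* Given $L>1$ and an integer $m\ge1$, let $\mathcal S=\mathcal S(L,m)$ be the set of tuples with $\|A\|\le L$ such that every $x$ admits a word with
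$$|A_{p_m}\cdots A_{p_1}x|\le|x|/2.$$
The word may depend on $x$. The set $\mathcal S$ is compact, and the learner knows only that $A\in\mathcal S$.

*Cost.* The stage cost is $g(x,p)=|x|^2+\ell(x,p)$. The known function $\ell$ takes values in $[0,1]$ and is 1-Lipschitz in $x$. It may be zero, or it may charge a price for each mode. Let $V_T(x)$ be the least expected $T$-step cost from $x$ over all policies that know $A$. The regret of a policy is
$$\mathrm{Reg}_T(A)=\mathbb E\sum_{t<T}g(X_t,\alpha_t)-V_T(X_0).$$

The classes $\mathcal S(L,m)$ cover exactly the systems that can be kept bounded. The noise-free counterpart of this fact is in [3].

**Lemma 1.** *If $A\in\mathcal S$, then some model-aware policy ensures $|X_t|\le C2^{-t/m}|X_0|+R_0/2$ for all disturbances in $\mathbf W$, with a constant $R_0\ge1$. Conversely, suppose a deterministic policy keeps $|X_t|\le R$ from $X_0=0$ for all $t$ and all disturbances. Then $A\in\mathcal S(L,m)$ for some $L,m$.*

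*Proof.* Every $m$ steps, apply the word belonging to the current state. Then $|X_{(k+1)m}|\le|X_{km}|/2+mL^mR_w$, which gives the first claim.

For the converse, let $\Omega$ be the set of states reachable under the policy. Then $\mathbb B(r)\subseteq\Omega\subseteq\mathbb B(R)$, and each $x\in\Omega$ has a mode $p$ with $A_px+\mathbf W\subseteq\Omega$. Hence $(1+r/R)A_px\in\Omega$. Iterating, some word of length $m$ maps a given $x$ with $|x|=r$ into $\mathbb B(R(1+r/R)^{-m})$. Take $m$ large. ∎

**Lemma 2.** *For all $y\in\mathbb R^d$ and $s>0$:*

*(a) $\int|f(w+y)-f(w)|\,dw\le C(1\wedge|y|)$, and so $\mathbb P(w+y\notin\mathbf W)\le C(1\wedge|y|)$.*

*(b) $\mathbb P(\mathrm{dist}(w,\partial\mathbf W)<s)\le Cs$.*

*(c) With probability at least $c(1\wedge|y|)$, we have $w+z\notin\mathbf W$ simultaneously for all $z$ with $|z-y|\le c|y|$.*

*Proof.* Each line parallel to $y$ meets $\mathbf W\setminus(\mathbf W\pm y)$ in length at most $|y|$. Together with the Lipschitz property, this gives (a). Part (b) holds because $(1-s/r)\mathbf W+\mathbb B(s)\subseteq\mathbf W$ for $s\le r$.

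For (c), let $\phi$ be the gauge of $\mathbf W$. It is sublinear and satisfies $|x|/R_w\le\phi(x)\le|x|/r$. For $y\neq0$ put $s=\phi(y)$ and $b=y/s\in\partial\mathbf W$. If $|w-b|\le r/4$ and $|z-y|\le rs/4$, then $\phi(w)\ge3/4$ and
$$\phi(w+z)\ge(1+s)\phi(w)-\phi(sw-z)\ge\phi(w)+s/4.$$
Let $\Sigma$ be the union of the segments from $0$ to the points of $\partial\mathbf W$ within $r/8$ of $b$. It contains a ball of radius $c$ about $b/2$. With $s'=(s/4)\wedge(r/8R_w)$, the set $\Sigma\setminus(1-s')\Sigma$ has volume at least $cs'$. Its points satisfy $|w-b|\le r/4$ and $\phi(w)>1-s/4$, so $\phi(w+z)>1$. ∎

By (a), every measurable $h$ with $0\le h\le K(1+|x|^2)$ satisfies
$$|\bar h(y)-\bar h(y')|\le CK(1+|y|^2+|y'|^2)\,(1\wedge|y-y'|).\tag{2}$$

## IV. Proposed Policy and Regret Proof

An optimistic learner may adopt any system that fits the data. We therefore need bounds on the optimal control problem that hold uniformly over $\mathcal S$.

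### A. Optimal Switching with Known Dynamics

**Proposition 1.** *There is a constant $K\ge2$ such that every $A\in\mathcal S$ admits $J\in[0,K]$ and a continuous function $h$ with*
$$h(x)+J=\min_p\big[g(x,p)+\bar h(A_px)\big],\qquad0\le h(x)\le K(1+|x|^2).\tag{3}$$

*Proof.* Let $V^\gamma$ be the optimal cost with discount $\gamma<1$. It is locally bounded by Lemma 1. The cost is nonnegative and the action set is finite, so $V^\gamma$ satisfies the discounted Bellman equation [21, Ch. 4]. Put $v=V^\gamma-\inf V^\gamma$ and $j=(1-\gamma)\inf V^\gamma$. Then $0\le j\le J_0:=1+R_0^2$, and
$$v(x)+j=\min_p\big[g(x,p)+\gamma\bar v(A_px)\big].\tag{4}$$
In particular $v(x)\le g(x,p)+\bar v(A_px)$ for all $p$. So for every policy started at $x$ and every bounded stopping time $S$,
$$v(x)\le\mathbb E\Big[\sum_{t<S}g(X_t,\alpha_t)+v(X_S)\Big].\tag{5}$$
Let $D=\sup_{\mathbb B(R_0)}v<\infty$. Running the policy of Lemma 1 until the state enters $\mathbb B(R_0)$ gives
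$$v(x)\le D+C(1+|x|^2).\tag{6}$$
We will bound $D$ uniformly for $\gamma$ near one.

*Step 1: a path of low value.* Choose $y_0$ with $v(y_0)\le1$. Given $y_t$, let $p_t$ attain the minimum in (4). Choose $\xi_t\in\mathbf W$ so that $y_{t+1}=A_{p_t}y_t+\xi_t$ satisfies $v(y_{t+1})\le\bar v(A_{p_t}y_t)$. By (4),
$$|y_t|^2+\gamma\bar v(A_{p_t}y_t)\le v(y_t)+J_0.$$
If $\gamma^{n+1}\ge1/2$, induction gives, with $C_1=4J_0$,
$$|y_t|^2\le C_1(t+1),\qquad\bar v(A_{p_t}y_t)\le C_1(t+1)\qquad(t\le n).\tag{7}$$

*Step 2: approaching the path from the origin.* Let $a=1\wedge\big(r/(2\sqrt{C_1})\big)$, and define
$$\eta_0=0,\qquad1-\eta_{t+1}=(1-\eta_t)\big(1-a/\sqrt{t+2}\big).$$
The rescaled path $\eta_ty_t$ starts at the origin. It solves (1) with modes $p_t$ and disturbances
$$\xi_t'=\eta_t\xi_t+(\eta_{t+1}-\eta_t)y_{t+1}.$$
For $t<n$, the last term has norm at most $(1-\eta_t)r/2$. Convexity gives $\eta_t\xi_t+(1-\eta_t)\mathbb B(r)\subseteq\mathbf W$. Hence $\mathbf W$ contains the ball of radius $(1-\eta_n)r/2>0$ about $\xi'_t$.

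By Lemma 2(a), choose $\delta>0$ so that a shift of size at most $2\delta$ moves the noise law by at most $1/2$ in total variation. Since $1-\eta_n\le e^{-c\sqrt n}$, we can fix a constant $n$ with
$$L(1-\eta_n)\sqrt{C_1(n+1)}\le\delta.$$
From now on assume $\gamma^{n+1}\ge1/2$.

*Step 3: the bound on $D$.* Start at any $x\in\mathbb B(R_0)$. Apply a word of length $km$ that contracts $x$ by $2^{-k}$ in the absence of noise, followed by $p_0,\dots,p_n$. Here $k$ is a constant with $L^{n+1}2^{-k}R_0\le\delta/2$. The total length $N=km+n+1$ is a constant, so all states visited have norm at most $C$.

Let $E$ be the event that the first $N-1$ disturbances lie within $\delta'$ of $0,\dots,0,\xi'_0,\dots,\xi'_{n-1}$. For a small constant $\delta'$, Step 2 shows that $\mathbb P(E)\ge c$, and that on $E$
$$|A_{p_n}X_{N-1}-A_{p_n}y_n|\le2\delta.$$
On $E$, therefore, (6) and (7) give
$$\bar v(A_{p_n}X_{N-1})\le C_1(n+1)+(D+C)/2.$$
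Off $E$, the same quantity is at most $D+C$. Now (5) yields $v(x)\le C+(1-c/2)D$. Taking the supremum over $x$ proves $D\le C$.

Finally, (2), (4) and (6) show that the functions $v$ are locally bounded and locally Lipschitz, uniformly in $\gamma$. By Arzelà–Ascoli, $(j,v)$ converges along a sequence $\gamma\uparrow1$ to a solution of (3). ∎

In words, a shrunken copy of a trajectory uses only part of the noise set. The unused part can inflate the copy to nearly full size, so no favorable region is out of reach.

A *model* is a triple $(B,J,h)$ with $B\in\mathcal S$ and $J\in[0,K]$ that satisfies (3) with $B$ in place of $A$. Its *law* $\pi(x)$ is the smallest minimizing mode. Directly from (3),
$$|x|^2\le h(x)+K,\qquad\bar h(B_{\pi(x)}x)\le(1-1/K)h(x)+K+1.\tag{8}$$

**Lemma 3.** *If $(A,J,h)$ is a model, then $TJ-C\le V_T(x)\le TJ+h(x)$ for all $x$ and $T$. In particular, $J=J(A)$ is determined by $A$.*

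*Proof.* Following $\pi$ gives the upper bound. For the lower bound, suppose $V_n\ge a_nh+b_n$ with $a_n\in[0,1]$. This holds for $a_0=b_0=0$. Since $g\ge h/K-1$, dynamic programming gives
$$V_{n+1}\ge a_n(h+J)+(1-a_n)(h/K-1)+b_n.$$
So we may take $1-a_n=(1-1/K)^n$ and $b_{n+1}=b_n+J-(1-a_n)(J+1)$. Then $b_T\ge TJ-K(K+1)$. ∎

An optimal law minimizes only an expectation. We next show that it also tolerates arbitrary perturbations.

**Proposition 2.** *There are constants $C_2\ge1$ and $\lambda<1$ such that, for every model and every sequence $x_{t+1}=B_{\pi(x_t)}x_t+e_t$ with $e_t\in\mathbb R^d$,*
$$|x_t|\le C_2\lambda^t|x_0|+C_2\Big(1+\max_{s<t}|e_s|\Big).$$

*Proof.* We first show that for each $\epsilon>0$,
$$h(x')\le(1+\epsilon)h(x)+C_\epsilon(1+|x-x'|^2).\tag{9}$$
Put $y_0=x$ and $p_t=\pi(y_t)$. Choose $y_{t+1}\in B_{p_t}y_t+\mathbf W$ with $h(y_{t+1})\le\bar h(B_{p_t}y_t)$. By (3) and (8),
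$$\sum_{t<n}|y_t|^2\le h(x)+nK,\qquad|y_n|^2\le(1-1/K)^nh(x)+C.$$
Run the system $B$ from $x'$ with the same word and random noise. Its state $Y_t$ satisfies $|Y_t-y_t|\le C_n(1+|x-x'|)$ for $t\le n$. Hence (3) gives
$$\begin{aligned}h(x')&\le\mathbb E\Big[\sum_{t<n}(1+|Y_t|^2)+K(1+|Y_n|^2)\Big]\\&\le\big(1+\epsilon/2+2K(1-1/K)^n\big)h(x)+C_{n,\epsilon}(1+|x-x'|^2).\end{aligned}$$
Choosing $n$ large proves (9).

Apply (9) with $\epsilon=1/K$, $x'=x_{t+1}$ and $x=B_{\pi(x_t)}x_t+w$, and average over $w$. By (8),
$$h(x_{t+1})\le(1-K^{-2})h(x_t)+C(1+|e_t|^2).$$
Iterate this, and use $|x|^2-K\le h(x)\le K(1+|x|^2)$. ∎

### B. Set-Membership Policy

The membership set at time $t$ is
$$\Theta_t=\{B\in\mathcal S:\ X_{s+1}-B_{\alpha_s}X_s\in\mathbf W\ \text{ for all }s<t\}.$$
It always contains $A$. Fix a constant integer $\tau$ with $C_2\lambda^\tau\le1/4$, and divide time into *blocks* of length $\tau$.

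> **Algorithm 1 (Optimistic Set-Membership Switching).** For $t=0,1,2,\dots$:
>
> 1. If $t=0$, or if $t$ starts a block and the current tuple is not in $\Theta_t$, adopt a model $(B,J,h)$ with the smallest $J$ subject to $B\in\Theta_t$.
> 2. Apply $\alpha_t=\pi(X_t)$, where $\pi$ is the law of the current model.
> 3. Observe $X_{t+1}$ and update the membership set.

By (2), the models form a compact metric space under locally uniform convergence of $h$. The constraint $B\in\Theta_t$ is closed jointly in the model and the data. So a minimizer exists and can be chosen measurably.

Write $(B^t,J^t,h^t)$ for the model used at time $t$. Since $A\in\Theta_t$, we always have $J^t\le J(A)$.

### C. Closed-Loop Stability

**Theorem 1.** *There is a constant $R$ such that, for every $A\in\mathcal S$ and every disturbance sequence in $\mathbf W$, Algorithm 1 satisfies*
$$\sup_t|X_t|\le M:=e^{Cq}(1+|X_0|),\qquad\sum_t|X_t|^2\,\mathbf 1\{|X_t|>R\}\le M^2.$$

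*Proof.* Let $\epsilon=1/(4C_2L^\tau)$. Call a time $t$ *bad* if
$$|X_t|\ge4R_w/\epsilon\quad\text{and}\quad|(A-B^t)_{\alpha_t}X_t|>\epsilon|X_t|.$$
Suppose $s<t$ are bad times in different blocks with the same mode $p$. The tuple $B^t$ fits the transition at time $s$, so
$$|(A-B^t)_pX_s|\le2R_w\le\epsilon|X_s|/2.$$
Since $\|A-B^t\|\le2L$, the unit vectors $X_s/|X_s|$ and $X_t/|X_t|$ are at least $\epsilon/4L$ apart. By packing the sphere, at most $Cq$ blocks contain a bad time.

Consider a block that starts at $s$ and has no bad time. The perturbations $e_t=w_t+(A-B^t)_{\alpha_t}X_t$ satisfy
$$|e_t|\le\epsilon|X_t|+C\le\epsilon L^\tau|X_s|+C.$$
Proposition 2 then gives $|X_{s+\tau}|\le|X_s|/2+C_3$.

Put $z_k=\max(|X_{k\tau}|,4C_3)$. In a block without bad times, $z_{k+1}\le\max(3z_k/4,\,4C_3)$. In every block, all states and $z_{k+1}$ are at most $C_4z_k$ in norm. Hence $z_k\le e^{Cq}(1+|X_0|)$.

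The terms $z_k^2$ with $z_k>4C_3$ are dominated by at most $Cq+1$ geometric series, one starting at time zero and one after each bad block. Both claims follow with $R=4C_3C_4$, after enlarging the constant in $M$. ∎

### D. Logarithmic Regret

Let $\varepsilon_t=1\wedge|(A-B^t)_{\alpha_t}X_t|$ be the truncated prediction error. Because the noise has a sharp edge, this error removes parameter volume at a rate proportional to $\varepsilon_t$ rather than $\varepsilon_t^2$.

**Lemma 4.** *For every window $I=\{s,\dots,s+n-1\}$,*
$$\mathbb E\Big[\sum_{t\in I}\varepsilon_t\mathbf 1\{B^t\in\Theta_t\}\,\Big|\,\mathcal F_s\Big]\le Cq\log(2nM).$$

*Proof.* Let $\mathcal K_t^p$ be the set of matrices $Z$ with $\|Z-A_p\|\le2L$ that fit all transitions of mode $p$ at times $s,\dots,t-1$. It is convex and compact. With $p=\alpha_t$, let
$$\omega_t=\max_{Z\in\mathcal K_t^p}|(A_p-Z)X_t|,$$
attained at $Z^*$. If $B^t\in\Theta_t$, then $\varepsilon_t\le1\wedge\omega_t$.

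The subset $\frac34Z^*+\frac14\mathcal K_t^p$ has relative volume $4^{-d^2}$, and on it $|(A_p-Z)X_t|\ge\omega_t/2$. By Lemma 2(c), each of its points is removed at time $t$ with conditional probability at least $c(1\wedge\omega_t)$. Using $-\log x\ge1-x$, we get
$$\mathbb E\big[\log\mathrm{vol}\,\mathcal K_t^p-\log\mathrm{vol}\,\mathcal K_{t+1}^p\,\big|\,\mathcal F_t\big]\ge c(1\wedge\omega_t).$$

Let $\varrho=1\wedge\min_{t\in I}\mathrm{dist}(w_t,\partial\mathbf W)$. Each $\mathcal K^p_{s+n}$ contains the ball of radius $\varrho/M$ about $A_p$. So the total decrease of log-volume over all modes is at most $qd^2\log(2LM/\varrho)$. Finally, Lemma 2(b) gives $\mathbb P(\varrho<z)\le Cnz$, and hence $\mathbb E\log(1/\varrho)\le C+\log n$. ∎

We can now prove the main result.

**Theorem 2.** *For every $A\in\mathcal S$ and $T\ge1$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T(A)\le e^{Cq}(1+|X_0|^2)+Cq\log T.$$
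*More generally, for every window $I=\{s,\dots,s+n-1\}$,*
$$\mathbb E\Big[\sum_{t\in I}\big(g(X_t,\alpha_t)-J(A)\big)\,\Big|\,\mathcal F_s\Big]\le e^{Cq}(1+|X_0|^2)+Cq\log n.\tag{10}$$

*Proof.* By $J^t\le J(A)$ and (3),
$$\begin{aligned}g(X_t,\alpha_t)-J(A)\le{}&\big[h^t(X_t)-h^t(X_{t+1})\big]+\big[h^t(X_{t+1})-\bar h^t(A_{\alpha_t}X_t)\big]\\&+\big[\bar h^t(A_{\alpha_t}X_t)-\bar h^t(B^t_{\alpha_t}X_t)\big].\end{aligned}$$
Let $N$ count the times $t\in I$ at which the model is refuted, meaning $B^t\in\Theta_t\setminus\Theta_{t+1}$. The model is replaced at most $N+1$ times in $I$. At most $\tau(N+1)$ times in $I$ have $B^t\notin\Theta_t$.

The first bracket telescopes between replacements. Since $0\le h^t\le K(1+|x|^2)$, Theorem 1 bounds its sum by $C(N+M^2)$. The second bracket has conditional mean zero. By (2), the third is at most $C(1+|X_t|^2)\varepsilon_t$, so its sum is at most
$$C\Big(M^2+N+\sum_{t\in I}\varepsilon_t\mathbf 1\{B^t\in\Theta_t\}\Big).$$

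By Lemma 2(a), a refutation at time $t$ has conditional probability at most $C\varepsilon_t\mathbf 1\{B^t\in\Theta_t\}$. Thus Lemma 4 also bounds $\mathbb E[N\mid\mathcal F_s]$, and (10) follows. Lemma 3 converts (10) into the regret bound. ∎

**Corollary 1.** *Let $\Lambda(T)\uparrow\infty$ arbitrarily slowly. There is one policy, not depending on $L$ or $m$, with $\mathrm{Reg}_T(A)=O(\Lambda(T)\log T)$ for every $A\in\bigcup_{L,m}\mathcal S(L,m)$. The implied constant depends on the instance.*

*Proof.* At times $0=T_1<T_2<\cdots$, restart Algorithm 1 with the class $\mathcal S(k+1,k!)$. Play mode 1 whenever no model fits the data. These classes increase and eventually contain $A$. The earlier phases contribute a finite amount.

For class $k$, Theorems 1 and 2 give a number $b_k\ge1$ with the following properties. A phase started at $x$ has $1+|X_t|^2\le b_k(1+|x|^2)$. Its first $n$ steps have expected cost at most $nJ(A)+b_k(1+|x|^2)(1+\log n)$.

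For $T_k\le T<T_{k+1}$, the regret is therefore $O(kb_1\cdots b_k\log T)$. For $k\ge2$, choose $T_k$ so that $\Lambda(T_k)\ge kb_1\cdots b_k$. ∎

### E. Finite Regret

In this subsection the instance is fixed, and constants may depend on it. Fix a model $(A,J,h)$ for the true system, with law $\pi$. Define the gap
$$G(x,p)=g(x,p)+\bar h(A_px)-h(x)-J\ge0.$$

A *steady state* is a compactly supported law $\mu$ of a pair $(X,\alpha)$ such that $A_\alpha X+w$ has the law of $X$, for independent $w$. Its cost is $\int g\,d\mu=J+\int G\,d\mu$. It is *optimal* if this equals $J$. We consider two conditions.

**(U1)** Every optimal steady state uses every mode with positive probability.

**(U2)** No two optimal steady states have mutually singular state marginals.

Both hold if the optimal steady state is unique and uses every mode. If $q=2$ and neither mode is Schur stable, then (U1) is automatic. Indeed, the covariance of a single-mode steady state would solve a Lyapunov equation that forces stability.

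**Lemma 5.** *Assume (U1) and (U2), and fix a radius $M_1$. There is $\delta>0$ such that the following holds for all $n\ge1/\delta$. Call a run of (1), with any initial law and policy,* good *if $X_0,\dots,X_n\in\mathbb B(M_1)$ and $\mathbb E\sum_{t<n}G(X_t,\alpha_t)\le\delta n$. Then:*

*(a) A good run uses each mode at least $\delta n$ times in expectation.*

*(b) For any two good runs, the measures $\nu=\frac1n\sum_{t=1}^n\mathrm{Law}(X_t)$ are within $1-\delta$ in total variation.*

*Proof.* Otherwise, take counterexamples with $\delta\to0$. Along a subsequence, the measures $\frac1n\sum_{t<n}\mathrm{Law}(X_t,\alpha_t)$ converge weakly to some $\mu$. The map $(x,p)\mapsto f(\cdot-A_px)$ is continuous into $L^1$. So $\nu$ converges in total variation to the one-step image of $\mu$.

The measure $\nu$ differs by at most $1/n$ from $\frac1n\sum_{t<n}\mathrm{Law}(X_t)$. Hence $\mu$ is a steady state, and it is optimal because $\int G\,d\mu=0$. Failure of (a) then contradicts (U1). Failure of (b) gives two such limits that contradict (U2). ∎

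**Theorem 3.** *If $A\in\mathcal S$ satisfies (U1) and (U2), then Algorithm 1 has $\sup_T\mathrm{Reg}_T(A)<\infty$.*

*Proof.* By Theorem 1 and Lemma 3, it suffices to show that $\mathbb E\sum_tG(X_t,\alpha_t)<\infty$.

*Step 1: an accurate model makes only small mistakes.* Let $(B,J',h')$ be a model with law $\pi'$ and $J'\le J$. Put $\epsilon=\|B-A\|$. We claim that
$$G(x,\pi'(x))\le C\epsilon\qquad\text{for }|x|\le M.\tag{11}$$
Since $G$ is locally bounded, we may assume $\epsilon$ is small.

Take $M_1\ge\max(LM+R_w,\ 2C_2(2+R_w))$ and $M_2=2C_2(M_1+1+R_w)$, and assume $\epsilon M_2\le1$. Run the true system from $\mathbb B(M_1)$ under $\pi$ or $\pi'$. By Proposition 2 and induction, it stays in $\mathbb B(M_2)$, and it lies in $\mathbb B(M_1)$ at all times $t\ge\tau$.

Let $H=h'-h$. Subtracting the two Bellman equations and using (2), we obtain on $\mathbb B(M_2)$
$$\bar H(A_{\pi'(x)}x)+G(x,\pi'(x))\le H(x)+J'-J+C\epsilon,\tag{12}$$
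$$\bar H(A_{\pi(x)}x)\ge H(x)+J'-J-C\epsilon.\tag{13}$$
Let $\mathrm{osc}\,H$ be the oscillation of $H$ on $\mathbb B(M_1)$. It is at most $2K(1+M_1^2)$.

Run $\pi'$ from a minimizer of $H$ on this ball, and run $\pi$ from a maximizer. Let $\nu_-$ and $\nu_+$ be the respective state laws averaged over times $\tau+1,\dots,\tau+n$. Iterate (12) and (13) and subtract. The terms $J'-J$ cancel, leaving
$$\int H\,d\nu_+-\int H\,d\nu_-\ge\mathrm{osc}\,H-C(\tau+n)\epsilon.$$

The run of $\pi$ has zero gap. By (12), the run of $\pi'$ from time $\tau$ has average expected gap at most $C/n+C\epsilon$. So both runs are good for a fixed large $n$ and small $\epsilon$. Lemma 5(b) bounds the left side by $(1-\delta)\,\mathrm{osc}\,H$. Hence $\mathrm{osc}\,H\le C\epsilon$, and (12) gives (11).

*Step 2: the membership set shrinks at rate $1/t$.* Let
$$\rho_t=\max\{\|B-A\|:B\in\Theta_{\max(t-\tau,0)}\}.$$
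For $t\ge1$ this is $\mathcal F_{t-1}$-measurable, and $\|B^t-A\|\le\rho_t\le2L$. We claim that
$$\mathbb E\,\#\{t:\rho_t\ge z\}\le C/z\qquad\text{for all }z>0.\tag{14}$$
It suffices to treat $z\le1$. By (10) and Theorem 1, the conditional expected total gap in any window of length $n$ is at most $C+C\log n$. So for a fixed large $n$, every such window is a good run conditionally on its past.

Fix a mode $p$ and a matrix $U$ with $\|U\|=1$. Since $f$ is bounded, $\mathbb P(|UX_t|<\eta\mid\mathcal F_{t-1})\le C\eta$. Consider the times in a window with $\alpha_t=p$ and $|UX_t|\ge\eta$. By Lemma 5(a), their conditional expected number is at least
$$\delta n-1-C\eta n\ge\delta n/2$$
for a small constant $\eta$. So such a time occurs with conditional probability at least $\delta/2$.

At the first such time, apply Lemma 2(c) with $y=zUX_t$. With probability at least $cz$, this one transition excludes all matrices $A_p-zU'$ with $\|U'-U\|\le c\eta/M$. The expected time until they are excluded is therefore at most $C/z$.

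A finite number of these neighborhoods, independent of $z$, covers the unit sphere of matrices. The matrices that fit the data of mode $p$ form a convex set containing $A_p$. Once the sphere of radius $z$ about $A_p$ is excluded, so is everything outside it. Summing over neighborhoods and modes proves (14).

*Step 3: summation.* By (11), $G(X_t,\alpha_t)\le C\rho_t$. Given $\mathcal F_{t-1}$, the state $X_t$ has density at most $\max f$ and lies in $\mathbb B(M)$. Hence
$$\mathbb E\sum_{t\ge1}G(X_t,\alpha_t)\le\max f\,\sum_p\int_{\mathbb B(M)}G(x,p)\;\mathbb E\,\#\{t:0<G(x,p)\le C\rho_t\}\,dx.$$
By (14), the integrand is bounded. ∎

The last step explains why no margin condition is needed. A mistake of size $G$ remains possible for only about $1/G$ steps.

## V. Lower Bound

Both terms of Theorem 2 are necessary, for every noise density allowed in Sect. III.

**Theorem 4.** *Let $d\ge3$, $q\ge2$ and $X_0=0$. There is a cost term $\ell$ as in Sect. III such that, for every $T\ge Cq^3$ and every policy, even one that knows $T$,*
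$$\sup_{A\in\mathcal S}\mathrm{Reg}_T(A)\ge c\,(L^q+q\log T).$$

*Proof.* We prove the two lower bounds $cL^q-Cq$ and $cq\log T$, which together imply the claim. Let $\sigma^2=\mathbb E|w|^2$.

*Step 1: the transient.* This step works for any $\ell$. Let one uniformly chosen mode be $0$, and let all others be $L$ times the identity. Until the zero mode is tried, the run agrees with one in which all modes are $L$ times the identity.

Conditionally on that reference run, the zero mode is untried during the first $n=\lfloor q/2\rfloor$ steps with probability at least $1/2$. So $\mathbb E|X_n|^2\ge\sigma^2L^{2(n-1)}/2$. Applying Lemma 3 to the remaining steps and to the benchmark gives average regret at least $cL^q-Cq$.

*Step 2: modes that are almost useful.* Write $u=(x_1,x_2)$ for the first two coordinates of $x$, and let $\mathbf e_3$ be the third coordinate vector. For $\theta\in[0,2]$, put
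$$P_\theta(u)=e^\theta u_1+e^{-\theta}u_2,\qquad Q_\theta(u)=e^\theta u_1-e^{-\theta}u_2,\qquad\psi(u)=\max(r/4-|u|,0).$$
For $\boldsymbol\theta=(\theta_2,\dots,\theta_q)\in[0,2]^{q-1}$, define
$$A_1=0,\qquad A_px=aP_{\theta_p}(u)\,\mathbf e_3\quad(p\ge2).$$
Let $\ell(x,p)=1/2$ for $p\ge2$. Let $\ell(x,1)=1/2+a^2(4u_1u_2-\psi(u))$, where $u$ is first projected onto the disc of radius $R_w$. For a small constant $a$, this cost is admissible and the systems lie in $\mathcal S$.

For $t\ge1$, the vector $u_t$ consists of the first two coordinates of $w_{t-1}$, whatever the policy. Also,
$$\mathbb E[|X_{t+1}|^2\mid\mathcal F_t]=|A_{\alpha_t}X_t|^2+\sigma^2.$$
So the problem separates over time, and choosing $p$ at a time $t<T-1$ effectively costs $\ell(X_t,p)+|A_pX_t|^2$. Since $P_\theta^2-4u_1u_2=Q_\theta^2$, mode $p$ costs more than mode 1 by $a^2\Gamma_{\theta_p}(u_t)$, where
$$\Gamma_\theta=Q_\theta^2+\psi\ge0.$$
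Therefore
$$\mathrm{Reg}_T(A)\ge a^2\sum_{p\ge2}\mathbb E\sum_{t<T-1}\Gamma_{\theta_p}(u_t)\mathbf 1\{\alpha_t=p\}.\tag{15}$$

*Step 3: information at scale $\delta$.* Fix $p\ge2$, a vector $\boldsymbol\theta$ with $\theta:=\theta_p\in[0,1]$, and a power of two $\delta\in[T^{-1/6},1]$. Let $A$ be the corresponding system. We compare it with two others:

- $A'$ has $\theta$ replaced by $\theta'=\theta+\delta$.
- $A''$ has $A_p$ replaced by $(1-\delta^2)A_p$.

Define $i(u)=\delta\max\big(\sqrt{\Gamma_\theta(u)},\sqrt{\Gamma_{\theta'}(u)}\big)$. Then
$$|P_{\theta'}-P_\theta|=\tanh(\delta/2)\,|Q_\theta+Q_{\theta'}|\le i,\qquad i\ge c_1\delta^2.\tag{16}$$
To see the second inequality, note that $\psi\ge r/8$ when $|u|\le r/8$. For larger $u$, use that the map $u\mapsto(Q_\theta,Q_{\theta'})$ has bounded entries and determinant $2\sinh\delta$.

It follows that $|(A_p-A'_p)x|$ and $|(A_p-A''_p)x|$ are both at most $Ci(u)$ when $|u|\le R_w$.

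Let $S$ be the first time $t<T-1$ with
$$\sum_{s\le t}i(u_s)\mathbf 1\{\alpha_s=p\}>b,$$
and let $E$ be the event that such a time exists. Set $S=T-1$ off $E$.

Couple two systems maximally at each step while their histories agree. By Lemma 2(a), the histories up to $(X_S,\alpha_S)$ differ with probability at most $Cb$. Choose the constant $b$ so that the laws of this stopped history under $A'$ and $A''$ are within $1/8$ of its law under $A$.

*Step 4: ignoring a scale is expensive.* Suppose $\mathbb P_A(E)\le1/2$. Then $\mathbb P_{A''}(E^c)\ge3/8$. On $E^c$, (16) shows that mode $p$ is used at most $C/\delta^2$ times before $T-1$.

Consider the set
$$\mathcal U=\{u:\ r/4\le|u|\le r/2,\ |Q_\theta(u)|\le c_2\delta\}.$$
For a small constant $c_2$, we have $|P_\theta|\ge2c_2$ on $\mathcal U$. Under $A''$, mode $p$ then beats mode 1, and hence every other mode, on $\mathcal U$ by at least
$$a^2(\delta^2P_\theta^2-Q_\theta^2)\ge c\delta^2.$$

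For $t\ge1$, the events $u_t\in\mathcal U$ are independent, and each has probability at least $c\delta$. With probability at least $7/8$, at least $c\delta T$ of them occur before $T-1$. Hence
$$\mathrm{Reg}_T(A'')\ge c\delta^3T-C\ge c\sqrt T-C\ge cq\log T,$$
using $T\ge Cq^3$. In this case we are done.

*Step 5: each examined scale costs a constant.* We may now assume $\mathbb P_A(E)>1/2$ for every choice made in Step 3. Let
$$\chi_\delta(y)=\delta\sqrt y\,\mathbf 1\{\sqrt y\ge c_1\delta\},\qquad\Phi_{p,\delta}(A)=\mathbb E_A\sum_{t<T-1}\chi_\delta(\Gamma_{\theta_p}(u_t))\mathbf 1\{\alpha_t=p\}.$$
By (16), $i\le\chi_\delta(\Gamma_\theta)+\chi_\delta(\Gamma_{\theta'})$. So on $E$, one of these two terms sums to more than $b/2$ over the uses of mode $p$ up to time $S$. Both events are determined by the stopped history. Hence
$$\Phi_{p,\delta}(A)+\Phi_{p,\delta}(A')\ge\frac b2\Big(\frac12-\frac18\Big).$$
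The average of $\Phi_{p,\delta}$ over $\boldsymbol\theta\in[0,2]^{q-1}$ is therefore at least $c$.

Summing over powers of two gives $\sum_\delta\chi_\delta(y)\le2y/c_1$. There are at least $c\log T$ scales for each of $q-1$ modes. By (15), the regret averaged over $\boldsymbol\theta$ is at least $cq\log T$. ∎

This construction also shows that (U1) cannot simply be removed from Theorem 3. Each system in Step 2 has a unique optimal steady state, which uses only mode 1. For Algorithm 1 and large $T$, Theorem 2 rules out the case in Step 4. Step 5, Theorem 2 and the reverse Fatou lemma then give $\limsup_T\mathrm{Reg}_T/\log T>0$ on a set of $\boldsymbol\theta$ of positive measure.

## VI. Conclusion

When the noise has a known density with a sharp edge, a set-membership policy stabilizes every system in $\mathcal S(L,m)$ and competes with optimal switching feedback. Its regret has the minimax order $q\log T$ in the horizon for $d\ge3$, and is finite under (U1) and (U2). Our constants are at least exponential in the dimension. The policy also requires solving nonconvex planning problems, which is unsurprising because deciding stabilizability is already intractable with known matrices [3]. We leave open the dependence on dimension and the case of an unknown density.
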